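# A Short Proof of the $3^k$ Bound for Tree-Like Weighted Set Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Niedermeier showed that Weighted Set Cover on a tree-like collection of $m$ subsets of an $n$-element set, with positive real weights, can be solved in $O(3^k\cdot mn)$ time, where $k$ is the size of a largest subset. We give a short, self-contained proof. The optimum is a single coefficient of a product of polynomials over the min-plus semiring, with one factor per subset. This coefficient is found by repeatedly multiplying the factor of a leaf into that of its neighbor. The argument has no case distinction and applies directly to trees of any degree. At unit cost for adding and comparing weights and for indexing tables, it yields a minimum weight cover in $O(3^k\cdot m)$ time.

**Keywords:** Weighted Set Cover, acyclic hypergraphs, fixed-parameter tractability, min-plus semiring, Multicut in Trees.

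## 1 Introduction

Many NP-hard problems become tractable when the input is built from small pieces that overlap in a tree-like way. The algorithms usually rest on a simple idea, but their correctness proofs spend much effort on saying what each table entry means and on checking that each kind of tree node preserves this meaning. For one such problem, we show that this effort can be left to the distributive law.

The problem is Tree-like Weighted Set Cover (TWSC). A base set of $n$ elements has to be covered, at minimum total weight, by some of $m$ given subsets. The subsets form the nodes of a tree in which the nodes containing any one element are connected. Guo and Niedermeier [6] introduced TWSC, motivated by phylogenomics and by saving memory in algorithms on tree decompositions. They proved it NP-complete and, as their main result [6, Theorem 8], solved it in $O(3^k\cdot mn)$ time for subsets of size at most $k$. See also the monograph [8].

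Their proof first treats binary trees. It defines table entries as optima of covering problems in rooted subtrees, and it shows how to translate rows between the tables of a child and its parent. It then derives separate recurrences for nodes with zero, one, and two children. Finally, it reduces arbitrary trees to binary ones by inserting expensive copies of subsets.

Our proof needs none of these steps. It consists of one formula for the optimum, valid for every Weighted Set Cover instance, and one rule that removes a leaf without changing the value of the formula. Intermediate results are never interpreted as optima of subproblems. The arithmetic performed is of the same kind as in [6], whose two-children recurrence also contains a min-sum subset convolution. The gain lies in the proof. We also drop the factor $n$, which in [6] only pays for set operations.

The ingredients have a history. Eliminating leaves from a product over a semiring is the principle of bucket elimination [4] and of the generalized distributive law [1]. Closest to our formalism, Butera and Pernici [3] count packings by multiplying polynomials in commuting variables of square zero, eliminating a variable once no remaining factor contains it. Factors of the form $1+x_s$ appear in the encoding of partial domination by Koutis and Williams [7]. Fürer and Yu [5] count set covers algebraically on tree decompositions and use the view of covers as disjoint covers. Our contribution is to combine these ideas into a short proof for TWSC. No result of these papers is needed below.

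## 2 Preliminaries and Basic Facts

As in [6], adding or comparing two weights and accessing a table entry take constant time. Tables are indexed by $k$-bit masks. Charging $O(k)$ instead of $O(1)$ for each operation on masks would still keep our algorithm within $O(3^k\cdot mn)$ time, since $k\le n$.

### 2.1 Tree-Like Weighted Set Cover

**Definition 1** A *subset tree* for a collection $C$ of subsets of $S$ is a tree $T$ with node set $C$ such that, for every $s\in S$, the nodes containing $s$ form a connected subgraph. The collection is *tree-like* if it has a subset tree.

Different nodes may carry equal sets, and empty sets are allowed.

> **Tree-like Weighted Set Cover (TWSC)**
>
> **Input:** A nonempty set $S$, a tree-like collection $C$ with union $S$, and a real weight $w(c)>0$ for each $c\in C$.
>
> **Task:** Among all $C'\subseteq C$ with union $S$, find one that minimizes $w(C'):=\sum_{c\in C'}w(c)$.

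We write $n:=|S|$, $m:=|C|$, $k:=\max_{c\in C}|c|$, and $\mathrm{opt}$ for the minimum weight of a cover. Following [6], we take a subset tree $T$ to be given. Otherwise, the algorithm of Tarjan and Yannakakis [10] finds one for any tree-like collection in time linear in the input size, that is, in $O(km)$ time.

### 2.2 Polynomials

We write a weight $a\in[0,\infty]$ as a formal power $z^a$ and put
$$z^a+z^b:=z^{\min\{a,b\}},\qquad z^a\cdot z^b:=z^{a+b}.$$
This is the min-plus semiring, with $0=z^\infty$ and $1=z^0$. Note that $1+1=1$.

Over this semiring we use polynomials in commuting variables $x_s$, $s\in S$, subject to $x_s^2=0$. With $x^X:=\prod_{s\in X}x_s$, every polynomial has a unique form $P=\sum_{X\subseteq S}a_Xx^X$. The product $x^Xx^Y$ is $x^{X\cup Y}$ if $X$ and $Y$ are disjoint, and $0$ otherwise. The usual commutative, associative, and distributive laws hold.

We write $[x^X]P$ for the coefficient $a_X$. For $U\subseteq S$, let
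$$\partial_UP:=\sum_{X\supseteq U}a_X\,x^{X\setminus U}.$$
Thus $\partial_U$ keeps the terms divisible by $x^U$ and divides them by it.

**Lemma 1** *If no variable $x_s$ with $s\in U$ occurs in $Q$, then*
$$[x^S]\,(P\cdot Q)=[x^{S\setminus U}]\,\big((\partial_UP)\cdot Q\big).$$

**PROOF.** By distributivity, it suffices to consider $P=x^X$ and $Q=x^Y$ with $Y\cap U=\emptyset$. Then both sides are $1$ if $X=S\setminus Y$, and $0$ otherwise. □

## 3 Algorithm for Tree-Like Weighted Set Cover

We first express the optimum as a coefficient and then use the tree to compute it.

### 3.1 The Optimum as a Coefficient

For each $c\in C$, define
$$P_c:=1+z^{w(c)}\prod_{s\in c}(1+x_s).\tag{1}$$
The terms of $P_c$ are $1$ and $z^{w(c)}x^X$ for $\emptyset\ne X\subseteq c$.

**Lemma 2** $\ [x^S]\prod_{c\in C}P_c=z^{\mathrm{opt}}$.

**PROOF.** From $1+1=1$ and $x_s^2=0$ we get $(1+x_s)^2=1+x_s$. Multiplying out therefore gives
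$$\prod_{c\in C}P_c=\sum_{C'\subseteq C}z^{w(C')}\prod_{s\in\bigcup C'}(1+x_s).$$
The coefficient of $x^S$ in the summand for $C'$ is $z^{w(C')}$ if $C'$ covers $S$, and $0$ otherwise. Adding these coefficients selects the smallest exponent. □

### 3.2 Removing the Leaves

The algorithm starts with the polynomials (1) and applies the following rule until a single node $r$ is left.

> **Rule.** Take a leaf $c$ of $T$ with neighbor $p$, and let $U:=c\setminus p$. Replace $P_p$ by $P_p\cdot\partial_UP_c$. Delete $c$ from $T$ and the elements of $U$ from $S$.

It then reads off $[x^S]P_r$ for the remaining set $S$.

**Theorem 3** *Tree-like Weighted Set Cover, with arbitrary subset trees and arbitrary positive real weights, can be solved in $O(3^k\cdot m)$ time, and hence in $O(3^k\cdot mn)$ time.*

**PROOF.** *Correctness.* We show that the rule preserves the following statements about the current $T$, $S$, and polynomials.

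1. $T$ is a subset tree whose nodes have union $S$.
2. For each node $d$, only variables $x_s$ with $s\in d$ occur in $P_d$.
3. $[x^S]\prod_{d\in T}P_d=z^{\mathrm{opt}}$, where $\mathrm{opt}$ refers to the original instance.

They hold initially by (1) and Lemma 2. Every path from the leaf $c$ to another node contains $p$, so the elements of $U=c\setminus p$ lie in no node other than $c$. This preserves the first statement. The second is preserved because $\partial_UP_c$ involves only elements of $c\cap p$. The third is preserved by Lemma 1, applied to $P=P_c$ and $Q=\prod_{d\ne c}P_d$. Hence, at the end, $[x^S]P_r=z^{\mathrm{opt}}$.

*Running time.* Store $P_d$ as an array indexed by the subsets of $d$. Setting up such an array, or forming $\partial_UP_c$ and indexing it by the subsets of $p$, takes $O(k2^k)=O(3^k)$ time. The product $P_p\cdot\partial_UP_c$ needs one addition and one comparison of weights for each pair $(X,Y)$ of disjoint subsets of $p$. Each element of $p$ lies in $X$, in $Y$, or in neither, so branching on these choices lists all pairs in $O(3^k)$ time. The rule is applied $m-1$ times, in an order given by a postorder traversal of $T$.

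*Finding the cover.* For each nonzero coefficient of each product, record a pair of terms that attains its minimum. Start with the final term $z^{\mathrm{opt}}x^S$ and undo the rules in reverse order. Each time, replace the term selected from the new $P_p$ by the recorded terms of the old $P_p$ and of $P_c$. This multiplies the product of the selected terms by $x^U$, while $U$ is returned to $S$. We end with one term of each original $P_c$, and the product of these terms is $z^{\mathrm{opt}}x^S$ for the original $S$. By (1), the subsets whose selected term is not $1$ cover $S$ and have total weight $\mathrm{opt}$. □

**Example:** Let $p=\{1,2\}$ have weight $5$ and two adjacent leaves, $c=\{1,3\}$ of weight $2$ and $c'=\{2\}$ of weight $1$. Removing $c$ multiplies $P_p$ by $\partial_{\{3\}}P_c=z^2(1+x_1)$, which gives
$$z^2+z^2x_1+z^7x_2+z^7x_1x_2.$$
Removing $c'$ multiplies this by $1+zx_2$. The coefficient of $x_1x_2$ becomes $z^7+z^3=z^3$, corresponding to the cover $\{c,c'\}$.

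## 4 Application to Multicut in Trees

In Multicut in Trees, we are given a tree with positive real edge weights and some pairs of distinct nodes. We seek a minimum weight edge set that meets the path between each pair. The reduction of Guo and Niedermeier [6, Theorem 9] carries our bound over to this problem.

**Corollary 4** *Multicut in Trees with $n$ nodes and $m$ pairs can be solved in $O(3^k\cdot n+mn)$ time if every edge lies on at most $k$ of the $m$ paths and every node is an inner node of at most $k$ of them.*

**PROOF.** Take the paths as the base set and subdivide every edge. A subdividing node receives the weight of its edge and the set of paths using that edge. An original node receives the set of paths having it as an inner node, and a weight exceeding the sum of all edge weights. This gives, in $O(mn)$ time, a subset tree with $2n-1$ sets of size at most $k$. An optimal cover uses only subdividing nodes, and the covers of this kind are exactly the multicuts. Now apply Theorem 3. □

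## 5 Conclusion

The $3^k$ bound for TWSC follows from one expansion (Lemma 2) and one use of distributivity (Lemma 1). The tree serves only to guarantee that a leaf shares with the other nodes nothing but elements of its neighbor.

The factor $3^k$ arises in a single operation, the product of two polynomials in at most $k$ variables, which is a min-sum subset convolution. Faster algorithms for this operation are known for small integer weights [2] and, more recently, for general integer weights [9]. We have not used them, since Theorem 3 allows real weights and uses only additions and comparisons. Any improvement for this one operation can be substituted without changing the correctness argument.
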